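# Approximation algorithm for multi-stage stochastic covering problems with general recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider covering integer programs with upper bounds, including set multicover, whose demands, prices and columns are revealed along an explicitly given scenario tree. The coefficients and the upper bound of a column belong to the node at which it is offered. We give a deterministic $(\ln\Delta+\ln\ln\Delta+O(1))$-approximation algorithm, where $\Delta$ is the largest number of elements covered by one column. The ratio does not depend on the numbers of stages, scenarios or elements, and its leading term is optimal unless P = NP. The main tool is an online rule that, without knowing the demands, meets with certainty every demand that independent rounding meets with high probability. For general coefficients and many stages, we also show that the term $\ln\ln\Delta$ is necessary relative to any relaxation that strengthens the constraints one at a time.

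*Keywords:* set multicover problem, covering integer program, multi-stage stochastic programming, online rounding, approximation algorithm

---

## 1. Introduction

In the set multicover problem (SMC), we buy copies of subsets of a ground set $U$ at minimum cost so that each element is covered as often as its demand requires. Takazawa [1] studied SMC with upper bounds and random demands, where a shortage is settled by a linear penalty. He obtained the ratio $H(\Delta)=1+\frac12+\dots+\frac1\Delta$, where $\Delta$ is the largest set size. This is the greedy ratio for deterministic set cover [2], and it does not depend on the number of scenarios. The proof uses 0/1 coefficients, two stages, and a recourse that acts on each element separately.

In this paper, we remove all three restrictions. We are given a rooted *scenario tree* $\mathcal T$ of any depth, whose nodes are the states of information. Each node offers its own *columns*. A column $j$ has a coverage vector $a_j\in\mathbb Q_+^U$, an upper bound $d_j\in\mathbb Z_+\cup\{\infty\}$ and a nonnegative unit price. Let $c_j$ be this price multiplied by the probability of reaching the node. Let $J$ be the set of all columns, and let $J(v)$ be the set of columns offered on the path from the root to $v$. At node $v$, element $e$ has demand $r_{e,v}\in\mathbb Q_+$. Minimizing the expected cost gives the following problem.

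$$
\begin{array}{lll}
\text{minimize} & c(y)=\sum_{j\in J}c_jy_j\\
\text{subject to} & \sum_{j\in J(v)}a_{e,j}y_j\ge r_{e,v} & \forall e\in U\ \ \forall v\in\mathcal T,\\
& y_j\in\mathbb Z_+,\quad y_j\le d_j & \forall j\in J.
\end{array}\tag{1}
$$

We call (1) the *multi-stage covering integer program* (Multi-stage CIP). We write $\Delta$ for the largest number of nonzero entries in a vector $a_j$. The problem of [1] is the case where the root offers the sets and each child of the root offers the singletons.

In crowdsourced delivery, the elements are time periods and a column is a shift that can be booked under a given forecast. Its coefficients are the numbers of parcels that the courier can deliver in each period. Model (1) allows vehicles of different capacities, repeated updates of the forecast, and late bookings that span several periods.

Even deterministic set cover is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [3]. Moreover, two conventions in (1) are needed for any ratio depending only on $\Delta$. To see this, take one element, $m$ first-stage columns of price 1, and one scenario for each set $A\subseteq[m]$ of a hitting set instance.

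- Suppose that coefficients could be revealed after the purchase. Scenario $A$ sets the demand to 1 and gives coefficient 1 only to the columns in $A$.
- Suppose that an upper bound could be shared between stages. Let all coefficients and bounds be 1. Scenario $A$ offers the columns outside $A$ again for free and sets the demand to $m-|A|+1$.

In both cases the first stage must hit every $A$. This problem has no constant-factor approximation unless P = NP [4].

Stochastic covering has been studied extensively. Ravi and Sinha [5] treated the two-stage problem as one large deterministic instance, which gives a ratio logarithmic in the number of scenarios. Shmoys and Swamy [6] removed this dependence for set cover at the cost of a factor 2, and Swamy and Shmoys [7] lost a factor $k$ for $k$ stages. Byrka and Srinivasan [8] obtained $(1+o(1))\ln|U|$ for multi-stage set cover, and bounds in terms of $\ln|U|$ for covering programs without upper bounds. Their solution is feasible in any one scenario with high probability, but need not be feasible in all scenarios. Byrka and Shin [9] obtained $O(\log^2\Delta)$ for multi-stage set cover by rounding sets as they arrive online. Naor, Srinivasan and Wajc [10] treated multi-stage multicover in which each element lies in few sets.

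For deterministic covering programs with upper bounds, Kolliopoulos and Young [11] obtained $O(\log\Delta)$ from the knapsack cover inequalities of Carr et al. [12]. Chen, Harris and Srinivasan [13] improved this to $\ln\Delta+O(\ln\ln\Delta)$, and Chekuri and Quanrud [14] to $\ln\Delta+\ln\ln\Delta+O(1)$.

We show that the last bound holds for Multi-stage CIP, for any number of stages and scenarios (Theorem 1). The rounding works online, so it also improves the bound of [9] from $O(\log^2\Delta)$ to the asymptotically optimal $(1+o(1))\ln\Delta$ (Corollary 1). We then construct instances with integrality gap $\ln\Delta+(1-o(1))\ln\ln\Delta$, even when every constraint is replaced by its integer hull (Theorem 2). Thus the LP-based ratio $H(\Delta)$ of [1] does not extend to (1), and the additive loss is $(1+o(1))\ln\ln\Delta$. These instances use large coefficients and many stages.

Our algorithm samples columns independently and lets each element repair its own shortage, as in the alteration method [14, 15]. The difficulty is that the repair must be made before the demand is known. We resolve it by letting each element buy extra columns when its coverage lies in the lowest quantile of its own distribution.

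## 2. Algorithm

We assume that (1) is feasible. We may also assume that all variables are binary. First cap $d_j$ at the largest value of $\lceil r_{e,v}/a_{e,j}\rceil$ with $a_{e,j}>0$. Then replace column $j$ by bundles of $1,2,4,\dots$ copies and one remainder bundle, with $d_j$ copies in total. This has polynomial size and preserves $\Delta$ and the optimal value OPT.

Let $t$ be the smallest positive integer with $\exp(t)\ge15t\Delta$. Then $t\ge5$, and $t=\ln\Delta+\ln\ln\Delta+O(1)$ for $\Delta\ge2$.

We now describe the relaxation. Fix a constraint $(e,v)$ and a set $F\subseteq J(v)$ with $R=r_{e,v}-\sum_{j\in F}a_{e,j}>0$. For $j\in J(v)\setminus F$, put $s_j=\min\{a_{e,j}/R,1\}$. Split these columns into the *large* ones, $K=\{j:s_j>1/2\}$, and the *small* ones, $L=\{j:s_j\le1/2\}$. We use the knapsack cover inequality [12]

$$\sum_{j\in K\cup L}s_jx_j\ge1.\tag{2}$$

For every $i\in K$ with $s_i<1$, we also use

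$$2\sum_{j\in K:\,s_j>s_i}x_j+\sum_{j\in K:\,s_j\le s_i}x_j+\sum_{j\in L}\min\Big\{\frac{s_j}{1-s_i},1\Big\}x_j\ge2.\tag{3}$$

We call $x\in[0,1]^J$ *good* if, for every $(e,v)$, it satisfies (2) and (3) for the particular set $F=\{j\in J(v):x_j\ge1/t\}$, whenever $R>0$. We call $x$ *locally integral* if, for every $(e,v)$, it lies in the convex hull of the 0/1 vectors satisfying that one constraint.

**Lemma 1.** *Every locally integral vector is good. A good vector $x$ with $c(x)\le\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Let a 0/1 vector satisfy constraint $(e,v)$, and take any $F$ with $R>0$. The chosen columns outside $F$ supply at least $R$, so (2) holds.

Inequality (3) is clear if two large columns are chosen, or one with $s_j>s_i$. If the only chosen large column has $s_j\le s_i$, then the chosen small columns have total size at least $1-s_i$. The last sum in (3) is then at least 1. If no large column is chosen, then (3) follows from (2), because $\min\{s_j/(1-s_i),1\}\ge2s_j$ on $L$. This proves the first claim.

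For the second claim we follow [12]. Scale the costs to integers. For an integer $z$, run the ellipsoid method on the polytope given by $x\in[0,1]^J$, $c(x)\le z$, and (2) and (3) for all $e,v,F$. At each query point, test the box, the cost bound and the polynomially many inequalities that define goodness. Stop if all of them hold, and otherwise return a violated one. In polynomial time we either find a good vector of cost at most $z$ or learn that the polytope is empty. The latter implies $z<\mathrm{OPT}$. Binary search on $z$ completes the proof. □

The next lemma shows that independent sampling from a good vector rarely violates a given constraint. It is proved in Section 3.

**Lemma 2.** *Let $x$ be good. Let $B_j$ be independent 0/1 variables with means $p_j=\min\{tx_j,1\}$. Then for every $(e,v)$,*

$$\Pr\Big[\sum_{j\in J(v)}a_{e,j}B_j<r_{e,v}\Big]\le15\exp(-t).$$

A column can occur in $\Delta|\mathcal T|$ constraints, so we cannot afford to repair the constraints separately. The following lemma repairs all constraints of an element at once. It is an online counterpart of the local-lemma bounds in [13, 16], and it is proved in Section 4.

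**Lemma 3.** *Let $0<\varepsilon\le1/4$ be rational. Suppose that a fixed sequence of rational pairs $(a_j,p_j)$ is revealed one pair at a time, where $a_j\ge0$ has at most $\Delta$ nonzero entries and $p_j\in[0,1]$. Let $B_j$ be independent 0/1 variables with means $p_j$. There is a randomized rule, polynomial in the input size and $1/\varepsilon$, that fixes $y_j\in\{0,1\}$ when $j$ arrives and has the following properties.*

*(i) $\Pr[y_j=1]\le(1+2\varepsilon\Delta)p_j$ for every $j$.*

*(ii) For all $e$, $j$ and $r$, if $\Pr[\sum_{i\le j}a_{e,i}B_i<r]\le\varepsilon$, then $\sum_{i\le j}a_{e,i}y_i\ge r$ with probability one.*

*If the columns lie on an explicitly given tree, we can compute deterministically, in time polynomial in the input size and $1/\varepsilon$, a 0/1 vector $y$ that satisfies (ii) along every path from the root and has $c(y)\le(1+2\varepsilon\Delta)\sum_jc_jp_j$.*

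**Algorithm 1**

**Step 1:** Find a good vector $x$ with $c(x)\le\mathrm{OPT}$ by Lemma 1.

**Step 2:** Set $p_j=\min\{tx_j,1\}$ for $j\in J$, and set $\varepsilon=1/(t\Delta)$.

**Step 3:** Order the columns of each node arbitrarily, and output the vector $y$ given by the last part of Lemma 3.

**Theorem 1.** *Algorithm 1 is a deterministic approximation algorithm for Multi-stage CIP with ratio $t+2$, which is $\ln\Delta+\ln\ln\Delta+O(1)$ for $\Delta\ge2$. Moreover, $\mathrm{OPT}\le(t+2)c(x)$ for every locally integral $x$.*

*Proof.* By Lemma 2, independent sampling violates each constraint with probability at most $15\exp(-t)\le\varepsilon\le1/4$. Hence $y$ is feasible by Lemma 3, and

$$c(y)\le(1+2/t)\,t\,c(x)=(t+2)c(x).$$

This holds for every rational good $x$. In particular, it holds for the vector of Step 1 and for a cheapest vertex of the polytope of locally integral vectors. □

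The randomized rule uses neither the costs nor the demands, and it sees only the realized path. We therefore obtain an online rounding scheme for set cover and multicover.

**Corollary 1.** *Let $\Delta$ be known. Suppose that a fixed sequence of sets $S$ of size at most $\Delta$ arrives online with rational values $x_S\in[0,1]$. We can select each $S$ on arrival with probability at most $(t+2)x_S$ so that, with certainty and at all times, every element $e$ lies in at least $\lfloor\sum_{S\ni e}x_S\rfloor$ selected sets. The sum is over the sets seen so far.*

*Proof.* For an integer $r$, the polytope $\{0\le x\le1:\sum_{S\ni e}x_S\ge r\}$ is integral. So $x$ is locally integral for all the stated demands, and Lemmas 1–3 apply. □

Lemma 3 can be combined with other tail bounds. For example, it extends the bound of [16] for large demands to any number of stages.

**Corollary 2.** *Suppose that (1) has no upper bounds, all coefficients lie in $[0,1]$, and every positive demand is at least $r_{\min}\ge4$. Then there is a $(1+O(\kappa+\sqrt\kappa))$-approximation algorithm, where $\kappa=\ln(\Delta r_{\min})/r_{\min}$.*

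*Proof.* Let $x$ solve the natural LP relaxation in the original variables. Take a rational $\theta=1+O(\kappa+\sqrt\kappa)$ with $\theta\ge1+2\kappa+\sqrt{2\kappa}$. Buy $\lfloor\theta x_j\rfloor$ copies of $j$, and let $p_j$ be the fractional part of $\theta x_j$. Suppose that one more copy is sampled independently with probability $p_j$. By the Chernoff bound, each constraint then fails with probability at most

$$\exp\big(-r_{\min}(\theta-1)^2/(2\theta)\big)\le1/(\Delta r_{\min}).$$

Lemma 3 with $\varepsilon=1/(\Delta r_{\min})$ gives the ratio $\theta(1+2/r_{\min})$. □

Finally, the second statement of Theorem 1 is tight up to $O(\ln\ln\ln\Delta)$. We prove this in Section 5.

**Theorem 2.** *For every sufficiently large $\Delta$, there are an instance of Multi-stage CIP with binary variables and at most $\Delta$ nonzero entries per column, and a locally integral $x$ with $c(x)>0$, such that*

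$$\mathrm{OPT}\ge\big(\ln\Delta+\ln\ln\Delta-5\ln\ln\ln\Delta-O(1)\big)\,c(x).$$

## 3. Proof of Lemma 2

Fix $(e,v)$ and let $F=\{j\in J(v):x_j\ge1/t\}$. All columns of $F$ are sampled, so we may assume $R>0$. The other columns have $p_j=tx_j$, and the constraint fails exactly when $\sum_{j\in K\cup L}s_jB_j<1$.

For $u\in[0,1]$ we have $1-2^{-u}\ge u/2$. Hence, for any weights $u_j\in[0,1]$, Markov's inequality gives

$$\Pr\Big[\sum_{j\in L}u_jB_j<z\Big]\le2^z\prod_{j\in L}\big(1-p_j(1-2^{-u_j})\big)\le2^z\exp\Big(-\frac12\sum_{j\in L}u_jp_j\Big).\tag{4}$$

Put $\mu=\sum_{j\in K}p_j$. If the constraint fails, then at most one large column is sampled.

First suppose that none is sampled. This has probability at most $\exp(-\mu)$. By (2), $\sum_{j\in L}s_jp_j\ge t-\mu$. Apply (4) with $u_j=2s_j$ and $z=2$. By independence, this case contributes at most

$$\exp(-\mu)\cdot4\exp(\mu-t)=4\exp(-t).$$

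Next suppose that $i$ is the only sampled large column, where $s_i<1$. This has probability at most $p_i\exp(1-\mu)$. Put

$$\mu_i=\sum_{j\in K:\,s_j\le s_i}p_j,\qquad u_j=\min\Big\{\frac{s_j}{1-s_i},1\Big\}\quad(j\in L).$$

Failure requires $\sum_{j\in L}u_jB_j<1$, while (3) gives $\sum_{j\in L}u_jp_j\ge2t-2\mu+\mu_i$. By (4), this case contributes at most

$$p_i\exp(1-\mu)\cdot2\exp(\mu-t-\mu_i/2)=2\exp(1-t)\,p_i\exp(-\mu_i/2).$$

List $K$ in nondecreasing order of $s_i$. Then $\mu_i$ is at least the partial sum of the $p_j$ up to and including $i$. Therefore

$$\sum_{i\in K}p_i\exp(-\mu_i/2)\le\int_0^\infty\exp(-z/2)\,dz=2.$$

The total failure probability is at most $(4+4\exp(1))\exp(-t)<15\exp(-t)$. □

## 4. Proof of Lemma 3

Put $\gamma=2\varepsilon$ and $N_j=\lceil4j^2/\varepsilon\rceil$. Then $\eta_j=\sum_{i\le j}1/N_i<\varepsilon/2$ for all $j$.

Each element $e$ keeps a random number $V_e$, initially 0, which is a lower bound on its coverage. It also keeps the full distribution of $V_e$. This distribution depends only on the input seen so far.

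When $(a_j,p_j)$ arrives, we draw $B_j$. Put $\beta=\min\{1,\gamma p_j/(1-p_j)\}$, with $\beta=1$ if $p_j=1$. Every element $e$ with $a_{e,j}>0$ then performs the following steps, where $V$ denotes its current number $V_e$.

**Algorithm 2**

**Step 1:** If $B_j=0$, request column $j$ with probability $\rho(V)$, using fresh randomness. For $z$ in the support of $V$,

$$\rho(z)=\min\Big\{1,\frac{(\beta-\Pr[V<z])^+}{\Pr[V=z]}\Big\}.$$

**Step 2:** Put $V'=V+a_{e,j}$ if $B_j=1$ or $e$ made a request. Otherwise put $V'=V$.

**Step 3:** For $\ell=0,\dots,N_j-1$, let $z_\ell=\min\{z:\Pr[V'\le z]>\ell/N_j\}$. The new value of $V_e$ is the largest $z_\ell$ with $z_\ell\le V'$.

We set $y_j=1$ if $B_j=1$ or some element requests $j$. An element ignores the requests of the others, so it can update its distribution by itself. Step 3 serves only to keep the support small, as in approximate counting for knapsack constraints [17].

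The function $\rho$ selects the lowest $\beta$ of the probability mass of $V$. That is, for every $w$,

$$\mathbb E[\rho(V)]=\beta,\qquad\mathbb E\big[(1-\rho(V))\mathbf 1\{V<w\}\big]=(\Pr[V<w]-\beta)^+.\tag{5}$$

Since $B_j$ is independent of $V$, each element requests $j$ with probability $(1-p_j)\beta\le\gamma p_j$. This proves (i).

For (ii), fix $e$. Let $\Phi_j(w)$ be the probability that $V_e<w$ after column $j$, and let

$$G_j(w)=\Pr\Big[\sum_{i\le j}a_{e,i}B_i<w\Big].$$

**Lemma 4.** *For all $j\ge0$ and all real $w$,*

$$\Phi_j(w)>0\ \Longrightarrow\ \Phi_j(w)\le(1+\gamma)G_j(w)-\gamma+\eta_j.\tag{6}$$

*Proof.* We use induction on $j$. For $j=0$, the premise means $w>0$, and both sides equal 1.

Let $j\ge1$, $a=a_{e,j}$ and $p=p_j$. The case $a=0$ is immediate, so assume $a>0$. We have

$$G_j(w)=pG_{j-1}(w-a)+(1-p)G_{j-1}(w).$$

Suppose that $\Phi_j(w)>0$. Since $z_0$ is the least value in the support of $V'$, we have $\Pr[V'<w]>0$. As $V'\ge V$, we also have $\Phi_{j-1}(w)>0$. We claim that

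$$\Pr[V'<w]\le(1+\gamma)G_j(w)-\gamma+\eta_{j-1}.\tag{7}$$

If $\Phi_{j-1}(w-a)>0$, then the induction hypothesis applies at both $w-a$ and $w$. In this case (7) follows from

$$\Pr[V'<w]\le p\,\Phi_{j-1}(w-a)+(1-p)\Phi_{j-1}(w).$$

If $\Phi_{j-1}(w-a)=0$, then adding $a$ always lifts $V$ to at least $w$. By (5),

$$\Pr[V'<w]=(1-p)(\Phi_{j-1}(w)-\beta)^+.$$

This is positive, so $\beta<1$ and $(1-p)\beta=\gamma p$. Hence

$$
\begin{aligned}
\Pr[V'<w]&=(1-p)\Phi_{j-1}(w)-\gamma p\\
&\le(1+\gamma)(1-p)G_{j-1}(w)-\gamma+\eta_{j-1},
\end{aligned}
$$

which again gives (7).

It remains to account for Step 3. Let $\ell$ be the largest index with $z_\ell<w$, and put $z_{N_j}=\infty$. The new value is below $w$ only if $V'<z_{\ell+1}$. Thus

$$\Phi_j(w)\le\frac{\ell+1}{N_j}<\Pr[V'\le z_\ell]+\frac1{N_j}\le\Pr[V'<w]+\frac1{N_j}.$$

Together with (7), this proves (6). □

If $G_j(r)\le\varepsilon$, then the right-hand side of (6) at $w=r$ is at most

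$$(1+2\varepsilon)\varepsilon-2\varepsilon+\varepsilon/2\le0.$$

Hence $\Phi_j(r)=0$. Since $V_e$ never exceeds the true coverage of $e$, property (ii) follows.

The running time is polynomial. After column $j$, each support has at most $N_j$ points, and each point is a sum of coefficients. The probabilities have a common denominator, namely the product of the denominators of $\gamma,p_1,\dots,p_j$.

Finally, suppose that the columns lie on a given tree. Run the rule from the root downwards, with each child starting from a copy of the final state of its parent. Along each path this is the process analyzed above. So (ii) holds on all paths for every outcome of positive probability.

Let $Q_{e,j}$ indicate that $e$ requests $j$, and put

$$Z=\sum_jc_j\Big(B_j+\sum_eQ_{e,j}\Big).$$

Then $c(y)\le Z$ and $\mathbb E[Z]\le(1+2\varepsilon\Delta)\sum_jc_jp_j$. Compute all the functions $\rho$ and all the points $z_\ell$ in advance, and keep them fixed. Each $V_e$ is then a Markov chain along the tree with polynomially many states.

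Now fix the random choices one at a time from the root downwards, taking $B_j$ before the requests for $j$. Given the choices made so far, we can compute the conditional mean of each $Q_{e,j}$, and hence of $Z$, by propagating these chains. Each time, choose a value of positive probability that does not increase the conditional mean of $Z$. The final outcome is the required vector. □

## 5. Proof of Theorem 2

The instance forces every solution to buy columns at a rate of about $\ln\Delta$ times their fractional value, whether or not its remaining elements need them. Any purchase aimed at those elements is then an additional expense. Throughout, $\Delta$ is sufficiently large, and

$$h=\lfloor\ln\Delta-5\ln\ln\Delta\rfloor,\qquad\lambda=\ln h,\qquad M=h^4.$$

**Lemma 5.** *Let $f$ be an integer with $h\le f\le h^2$, and let $0\le z\le3f/h$. If $G\subseteq[fh^2]$ has at most $zh^2$ points, then a uniformly random $f$-subset of $[fh^2]$ avoids $G$ with probability at least $\exp(-z-17)$.*

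*Proof.* The probability is at least $(1-g)^f$, where $g=zh^2/(fh^2-f)\le4/h\le1/2$. Now use $1-g\ge\exp(-g-g^2)$, $fg\le z+1$ and $fg^2\le16$. □

**Lemma 6.** *There is a family $\mathcal A$ of at most $\Delta/2$ subsets of $[M]$, each of size $h^2$, such that every set meeting all of them has more than $h^3$ points.*

*Proof.* Draw $\lceil M\exp(h+17)\rceil\le\Delta/2$ independent random $h^2$-subsets. By Lemma 5 with $f=h^2$ and $z=h$, a fixed set of at most $h^3$ points meets all of them with probability at most $\exp(-M)$. There are at most $2^M$ such sets. □

**The instance.** Put

$$C=\lfloor h/\lambda^2\rfloor,\qquad f_2=\lceil h\ln C\rceil,\qquad f_1=h^2-f_2,\qquad D=\lfloor\Delta/4\rfloor.$$

Then $h\le f_2\le h\lambda$ and $f_1\ge h^2/2$. There are two *phases*, and phase $i$ consists of $f_ih^2$ *rounds*. Number all the rounds $1,\dots,T$, where $T=h^4$. Round $s$ has weight $w_s=1$ in phase 1 and $w_s=C$ in phase 2.

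The lengths $\tau_s$ of the rounds are independent and uniform on $[M]$. Round $s$ offers binary columns at positions $\ell=1,\dots,\tau_s$, one per stage. After each column, it is revealed whether the round has ended. Position $\ell$ has price $w_s/(M-\ell+1)$. Its price times the probability of reaching it within the round is therefore $w_s/M$.

There are two kinds of elements, and all demands are placed at the leaves.

*Auxiliary elements.* There is an element $(s,A)$ for each round $s$ and each $A\in\mathcal A$. It has coefficient 1 in the columns of round $s$ whose positions lie in $A$, and 0 elsewhere. Its demand is 1 if $\tau_s=M$, and 0 otherwise.

*Main elements.* There are $Dh^2$ main elements. At the start of phase $i$, each of them independently receives a uniformly random set of $f_i$ rounds of that phase, and these sets are revealed. Define

$$\sigma(s,\ell)=\sum_{s'<s}(\tau_{s'}-1)M^{T-s'}+\ell M^{T-s},\qquad\sigma^*=1+\sum_{s=1}^T(\tau_s-1)M^{T-s}.$$

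A main element has coefficient $(MT+1)^{\sigma(s,\ell)}$ at position $\ell$ of each of its rounds $s$, and 0 in other rounds. This coefficient is known when the column is offered. The demand of the element is $(MT+1)^{\sigma^*}$.

We have $\sigma(s,\tau_s)\ge\sigma^*$, while $\sigma(s,\ell)\le\sigma^*-1$ for $\ell<\tau_s$. A path has at most $MT$ columns. Hence a main element is satisfied exactly when the *last* column of one of its rounds is bought.

We say that an *overload* occurs if some round receives more than $2D$ main elements. In that case we set the coefficients of all main elements to zero from the start of that phase, and we set their demands to zero. By Chebyshev's inequality, an overload has probability at most $T/D=O(1/h)$. Every column now has at most $|\mathcal A|+2D\le\Delta$ nonzero entries.

Each constraint with positive demand is equivalent to buying at least one of $h^2$ specified columns. Therefore the vector $x$ with all entries $1/h^2$ is locally integral. Its cost is

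$$c(x)=\frac1{h^2}\sum_sw_s=f_1+Cf_2\le h^2(1+1/\lambda).\tag{8}$$

**The cost of an integral solution.** Fix a feasible $y$. Given the history at the start of round $s$, let $Y_s\subseteq[M]$ be the set of positions that $y$ buys if they are reached. Since $\tau_s=M$ is possible, $Y_s$ meets every set of $\mathcal A$. Thus $|Y_s|>h^3$.

Call the round *basic* if $\tau_s$ is one of the $h^3$ smallest points of $Y_s$. Call it *extra* if $\tau_s$ is any other point of $Y_s$. Whatever the history, a round is basic with probability exactly $1/h$. So the basic rounds of a phase form an independent sample of rate $1/h$. This sample is independent of everything revealed before the first round of the phase, including the sets of rounds drawn for that phase.

The conditional expected cost of round $s$ is $w_s|Y_s|/M$. This equals $w_s$ times the conditional probability that the round is basic or extra. Let $W$ be the total weight of the extra rounds. Then

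$$c(y)=\frac1h\sum_sw_s+\mathbb E[W]=h\,c(x)+\mathbb E[W].\tag{9}$$

Put $b=\ln D-h+\ln C-3\ln\lambda$. Then $0<b\le7\lambda$.

**Lemma 7.** *We have $W\ge bh^2$ with probability $1-O(1/h)$.*

*Proof.* By Chebyshev's inequality, phase $i$ has at most $(f_i/h+1)h^2$ basic rounds, except with probability at most $1/h$.

Condition on such a set of basic rounds in phase 1. Fix any further set of at most $bh^2$ rounds of that phase. Apply Lemma 5 to the union, with $f=f_1$ and

$$z=f_1/h+1+b\le\ln D-3\ln\lambda+1.$$

Each main element independently avoids the union with probability $\Omega(\lambda^3/D)$. By the Chernoff bound, $\Omega(\lambda^3h^2)$ main elements avoid it, except with probability $\exp(-\Omega(\lambda^3h^2))$. There are at most $(T+1)^{bh^2}=\exp(O(\lambda^2h^2))$ choices of the further set. A union bound now shows that, with probability $1-O(1/h)$, one of the following holds:

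- phase 1 has more than $bh^2$ extra rounds; or
- $\Omega(\lambda^3h^2)$ main elements avoid all basic and extra rounds of phase 1.

In the first case we are done. In the second case, condition on phase 1 and on a set of at most $(f_2/h+1)h^2$ basic rounds in phase 2. Apply Lemma 5 with $f=f_2$ and $z=f_2/h+1\le\ln C+2$. Each of the remaining main elements independently avoids these basic rounds with probability $\Omega(1/C)$. By the Chernoff bound, with probability $1-O(1/h)$ at least $m$ of them do so, for an integer

$$m=\Theta(\lambda^3h^2/C)=\Theta(\lambda^5h),\qquad m\le h^2.$$

Condition also on which elements avoid the basic rounds, and keep the first $m$ of them. Their sets of rounds in phase 2 are independent uniform $f_2$-subsets of the nonbasic rounds. There are at least $f_2h^2/2$ nonbasic rounds, so a given round receives each of these elements with probability at most $2/h^2$. It receives at least $\lceil\lambda\rceil$ of them with probability at most $2^{\lceil\lambda\rceil}/\lceil\lambda\rceil!\le h^{-5}$.

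Thus, with probability $1-O(1/h)$, no round of phase 2 receives more than $\lambda$ of the $m$ elements. Unless an overload occurs, each of them must belong to an extra round of phase 2. In that case

$$W\ge Cm/\lambda=\Omega(\lambda^2h^2),$$

which exceeds $bh^2$. Adding the probabilities of the exceptional events, including an overload, proves the lemma. □

From (8), (9) and Lemma 7,

$$\frac{c(y)}{c(x)}\ge h+\frac{(1-O(1/h))\,b}{1+1/\lambda}=h+b-O(1)=\ln\Delta+\lambda-5\ln\lambda-O(1).$$

Since $\lambda=\ln\ln\Delta-o(1)$, Theorem 2 follows. □

Each single scenario of this instance is a set cover instance with sets of size at most $\Delta$. A planner who knew the scenario in advance would pay at most $H(\Delta)c(x)$ in expectation [2]. The additional term is therefore caused by the uncertainty.

## 6. Conclusion

We showed that covering integer programs with upper bounds can be approximated within $\ln\Delta+\ln\ln\Delta+O(1)$ on any explicitly given scenario tree. We also showed that the worst gap against locally integral vectors is $\ln\Delta+(1+o(1))\ln\ln\Delta$.

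Theorem 2 is an integrality gap, so it does not exclude a better second-order term from a relaxation that couples different constraints. It also leaves open whether the ratio $H(\Delta)$ is attainable with general recourse when all coefficients are 0 or 1, or when there are only two stages.
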